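\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ind{\mathbf{1}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cT{{\mathcal T}}
\def\cV{{\mathcal V}}
\def\dtv{d_{\mathrm{TV}}}

\title[Error of the reduced service rate approximation]{The error of the reduced service rate approximation for an $M/M/1$ queue in a stationary ergodic environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a stable $M/M/1$ queue whose service rate is an arbitrary nonnegative, integrable, stationary ergodic process. The reduced service rate approximation replaces this process with its mean. We first show that the stationary number of customers stochastically dominates its approximation. We then determine the total variation distance between the two laws, up to constant factors, by an explicit multiscale functional of the cumulative service. For loads in $[\rho_0,1)$, the constants depend only on $\rho_0>0$. No smallness, mixing or Markov assumption is needed. It follows that the first order expansion obtained by Fricker, Guillemin and Robert for an Ornstein--Uhlenbeck environment holds in total variation for every integrable stationary ergodic environment. In their model, under a mild condition on the truncation of the service rate, we obtain the order of the error in closed form, uniformly up to saturation.
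\end{abstract}

\maketitle

\section{Introduction}

This paper is about an $M/M/1$ queue whose server runs at a random speed $\mu(t)$. The process $(\mu(t),t\in\R)$ is called the \emph{environment}. It is independent of the arrivals and of the service requirements, and it is only assumed to be nonnegative, integrable, stationary and ergodic. The time unit is chosen so that $\E\mu(t)=1$. Given the environment, the number $L(t)$ of customers has the transitions
$$
j\to\left\{\begin{array}{ll} j+1 & \text{at rate }\rho,\\ j-1 & \text{at rate }\mu(t)\ind_{\{j>0\}},\end{array}\right.
$$
where $0<\rho<1$. We set $\delta=1-\rho$ and write $L$ for the stationary number of customers. The Reduced Service Rate (RSR) approximation replaces $L$ with the geometric variable $L_0$ obtained when $\mu\equiv1$, for which $\P(L_0\ge n)=\rho^n$.

The model describes elastic flows which share the bandwidth left over by unresponsive traffic. Fricker, Guillemin and Robert~\cite{FGR} studied it for a service rate proportional to $\phi_\eps(X(t))$, where $(X(t))$ is a stationary Ornstein--Uhlenbeck process and
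\begin{equation}\label{phi}
\phi_\eps(x)=1-\big(((\eps x)\wedge a)\vee(-b)\big).
\end{equation}
Their main theorem states that, at a fixed load, the generating function of $L$ agrees with its RSR approximation up to $o(\eps)$. The proof requires $a\vee b<(1-\sqrt\rho)^2/(1+\sqrt\rho)$, with $\rho$ the unperturbed load. The admissible fluctuations thus vanish in heavy traffic, and the error bound given in~\cite{FGR} diverges there.

Our objective is to find the true size of the error, for every environment and uniformly in heavy traffic. Let
$$
S(t)=\int_0^t(\mu(s)-1)\,ds,\qquad t\in\R,
$$
and let $\Lambda=\{1,2,4,\dots,\ell_*\}$ be the set of powers of $2$ not exceeding $1/\delta$. For $\ell\in\Lambda$, define
\begin{align*}
a_\ell(S)&=\frac1{\ell^2}\int_0^{\ell^2}\E\min\left(1,\frac{S(t)^2}{\ell^2}\right)dt,\\
b_\ell(S)&=\P\left(S(t)>\ell+\frac{|t|}{\ell}\text{ for some }t\in\R\right),
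\end{align*}
and set
\begin{equation}\label{defE}
\cE(S)=\sum_{\ell\in\Lambda}\delta\ell\,\big(a_\ell(S)+b_\ell(S)\big).
\end{equation}
We prove two results. The first one (Theorem~\ref{thdom}) is that $\P(L\ge n)\ge\rho^n$ for all $n$, at every load. The second one (Theorem~\ref{thmain}) is that, for $\rho_0\le\rho<1$,
$$
c\,\cE(S)\le \E\rho^{L_0}-\E\rho^{L}\le\dtv(L,L_0)\le C\,\cE(S),
$$
where $\dtv$ is the total variation distance and $c,C>0$ depend only on $\rho_0>0$. In particular, one value of the generating function controls the whole distribution. The theorem of~\cite{FGR} follows, in total variation and for any integrable stationary ergodic process $(X(t))$ (Corollary~\ref{corfirst}). For the Ornstein--Uhlenbeck process, $\cE$ is evaluated in closed form, up to constants, when the truncation in~\eqref{phi} is not too severe (Corollary~\ref{corOU}).

Queues with fluctuating rates have been approached in several ways. Antunes et al.~\cite{Antunes} expand the mean busy period to the second order for a bounded perturbation at a fixed load. Chen, Bu\v{s}i\'c and Meyn~\cite{Chen} obtain second order expansions for finite Markov chains driven by a small bounded input with summable covariance. For finite Markov environments, Grosof, Hong and Harchol-Balter~\cite{Grosof} give bounds on the mean queue length which are tight in heavy traffic. Hurtado-Lange and Grosof~\cite{Hurtado} treat countable environments through the Poisson equation, and bound the rate of convergence of the Laplace transform in heavy traffic. Fendick and Whitt~\cite{Fendick} and Whitt and You~\cite{Whitt} approximate the mean workload by means of the variance-time curve. Corollary~\ref{corvar} proves a statement in this spirit, and Section~\ref{conclusion} shows that the covariance is not enough in general. On the qualitative side, Rolski~\cite{Rolski} proved by convexity the conjecture of Ross~\cite{Ross} that fluctuating arrival rates increase the mean workload; see also~\cite{Chang}. A comparison in the usual stochastic order is given in~\cite{AFRS} for Markov modulated input under monotonicity conditions. We know of no earlier two-sided estimate, or comparison in the usual stochastic order, valid for all stationary ergodic service rates.

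Several of our tools are borrowed. The starting point is a formula of the type of Bene\v{s}~\cite{Benes}, which we combine with the method of images and with total positivity~\cite{Karlin}. The regularization of the environment is a two-sided form of traffic shaping~\cite{Cruz}. We also use perturbed test functions~\cite{Kushner}, with a smoothing adapted to the distance to the boundary, as is done for the heat equation in moving domains~\cite{Hofmann}.

The plan is the following. Section~\ref{secid} contains the basic identities, and Section~\ref{seckernel} studies a kernel attached to the ordinary $M/M/1$ queue. In Section~\ref{secdom}, the error is represented by means of this kernel, which gives the stochastic domination. The two-sided estimate and its consequences are proved in Section~\ref{secpert}. Section~\ref{conclusion} discusses their scope, and a technical estimate is deferred to the appendix.

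\section{Fundamental identities}\label{secid}

\subsection{Notation and forward equations}

Whenever the positive constants $c$ and $C$ appear, it is assumed that $\rho\ge\rho_0$. They depend only on $\rho_0$, unless otherwise stated, and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Note that $1/2<\delta\ell_*\le1$ and $\sum_{\ell\in\Lambda}\delta\ell\le2$.

Stationary processes are understood to be generated by the time shift of the environment, and a missing time argument means time $0$. Conditioning on the environment is denoted by $\P_\mu$ and $\E_\mu$. Let $M(t)=\int_{-t}^0\mu(s)ds=t-S(-t)$, and let $N_+$ and $N_-$ be independent unit Poisson processes, independent of the environment. By Loynes' construction,
\begin{equation}\label{loynes}
L=\sup_{t\ge0}\big(N_+(\rho t)-N_-(M(t))\big).
\end{equation}
Since $M(t)/t\to1$, we have $\E_\mu L<\infty$ almost surely. Set
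$$
p_j(t)=\P_\mu(L(t)=j),\quad G_j(t)=\P_\mu(L(t)\ge j),\quad \pi_j=\delta\rho^j,\quad e_j=p_j-\pi_j.
$$
These processes are stationary, and
\begin{equation}\label{forward}
\dot G_j=\rho p_{j-1}-\mu p_j,\qquad j\ge1.
\end{equation}
The error is measured by $d_n=\P(L\ge n)-\rho^n$ and by
$$
\Delta=\E L-\E L_0=\sum_{n\ge1}d_n,\qquad \cD=\E\rho^{L_0}-\E\rho^L=\delta\sum_{n\ge1}\rho^{n-1}d_n .
$$
Clearly $\cD\le\dtv(L,L_0)$.

\begin{lemma}\label{lemzero}
Let $F$ be a finite, locally absolutely continuous, stationary process. If the positive or the negative part of $\dot F$ is integrable, then $\dot F$ is integrable and $\E\dot F=0$.
\end{lemma}

\begin{proof}
The ratio $(F(t)-F(0))/t$ tends to $\E\dot F$ by the ergodic theorem, and to $0$ in probability by stationarity.
\end{proof}

Applying this to~\eqref{forward} and summing, we get
\begin{equation}\label{balance}
\E(\mu G_j)=\rho\,\E G_{j-1}\quad(j\ge1),\qquad \E(\mu p_0)=\delta.
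\end{equation}
If $\E L<\infty$, a second summation gives $\E(\mu L)=\rho(1+\E L)$, that is,
\begin{equation}\label{meanid}
\E((1-\mu)L)=\delta\Delta.
\end{equation}
We shall also use the maximal ergodic inequality: for a stationary process $F\ge0$, the probability that $\int_0^tF>xt$ for some $t>0$ is at most $\E F/x$. The same bound holds in reversed time, and for stationary sequences.

\subsection{Additional relations}

\begin{proposition}\label{propenergy}
We have $\E\big((\rho+\mu)\sum_{j\ge0}e_j^2\big)=2\rho(1-\rho^2)\cD$.
\end{proposition}

\begin{proof}
Let $g_j=G_j-\rho^j$. Then $g_0=0$, $e_j=g_j-g_{j+1}$ and $\dot g_j=\rho e_{j-1}-\mu e_j+(1-\mu)\pi_j$ for $j\ge1$. Summation by parts gives
$$
\frac{d}{dt}\sum_{j\ge1}g_j^2=-(\rho+\mu)\sum_{j\ge0}e_j^2+2(1-\mu)\sum_{j\ge1}\pi_jg_j .
$$
By~\eqref{balance}, $\E((1-\mu)g_j)=d_j-\rho d_{j-1}$. Since $\sum_{j\ge1}\pi_j(d_j-\rho d_{j-1})=\rho(1-\rho^2)\cD$, the result follows from Lemma~\ref{lemzero}.
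\end{proof}

Give the customers independent unit exponential amounts of work, and let $Z(t)$ be the work arrived during $[-t,0]$, minus $t$. The stationary workload is $W=\sup_{t\ge0}(Z(t)+S(-t))$, and $\E_\mu W=\E_\mu L$. Write $W_0=\sup_tZ(t)=Z(\tau)$. The variable $\tau$ is the age of the current busy period of the ordinary $M/M/1$ queue, or $0$ if this queue is empty. It is independent of the environment and $\E\tau=\rho/\delta^2$. Since $\E S(-\tau)=0$,
\begin{equation}\label{workload}
W=W_0+S(-\tau)+D,\qquad\text{with } D\ge0\text{ and }\E D=\Delta.
\end{equation}

\section{Some results on the transition function of the $M/M/1$ queue}\label{seckernel}

For $t,m\ge0$, let $k_{t,m}(j)=\P(N_+(\rho t)-N_-(m)=j)$, $j\in\Z$. For $n\in\N=\{0,1,\dots\}$, define on $\Z$
$$
\chi_n=\ind_{\{n\}}+\rho^n\ind_{\{-n-1\}}+\delta\rho^n\ind_{(-\infty,-n-2]} .
$$
We have $\sum_n\chi_n=1$. The transition function of the $M/M/1$ queue with rates $\rho$ and $1$ is given by the classical formula (see~\cite[Chapter~III]{Asmussen})
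\begin{equation}\label{images}
P_t(x,n)=\sum_j\chi_n(x+j)k_{t,t}(j),\qquad x,n\in\N.
\end{equation}
Let us recall why. With $\nabla f(j)=f(j)-f(j-1)$, the function $f=\chi_n$ satisfies
\begin{equation}\label{skew}
\nabla f(-j)=-\rho^j\nabla f(j),\qquad j\in\Z.
\end{equation}
Since $k_{t,t}(-j)=\rho^{-j}k_{t,t}(j)$, so does the right hand side of~\eqref{images}, as a function of $x\in\Z$. It therefore takes the same value at $-1$ and $0$, and solves the backward equation of the queue.

Set $\Pi_n(t,m)=\sum_j\chi_n(j)k_{t,m}(j)$ and
$$
\bar K(t,m)=\Pi_0(t,t)-\Pi_0(t,m),\qquad K_n(t,m)=\Pi_n(t,m)-\Pi_n(t,t)+\rho^n\bar K(t,m).
$$
Then $\sum_nK_n=\bar K/\delta$. Moreover $K(t,m)=\cT(k_{t,m}-k_{t,t})$, where $\cT$ maps a sequence $\gamma$ on $\Z$ to the sequence on $\N$ given by
$$
(\cT\gamma)_n=\sum_j(\chi_n-\rho^n\chi_0)(j)\gamma_j=\gamma_n+\rho^n\Big(\gamma_{-n-1}-\gamma_0-\gamma_{-1}-\delta\sum_{j=2}^{n+1}\gamma_{-j}\Big).
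$$
Let $|\gamma|_V=\sum_j|\gamma_{j+1}-\gamma_j|$. If $\gamma$ vanishes at infinity, the last expression shows that
\begin{equation}\label{Tbound}
|\cT\gamma|_V\le|\gamma|_V+5\|\gamma\|_\infty\le4|\gamma|_V.
\end{equation}

\begin{lemma}\label{lempos}
For all $n\in\N$ and $t,m\ge0$, we have $K_n(t,m)\ge0$.
\end{lemma}

\begin{proof}
By continuity we may assume $t>0$. For probability vectors on $\N$, write $\xi\succeq\xi'$ if $\xi(j+1)\xi'(j)\ge\xi(j)\xi'(j+1)$ for all $j$, with $\xi'$ positive. Karlin and McGregor~\cite{Karlin} proved that $P_t(x,y)P_t(x',y')\ge P_t(x,y')P_t(x',y)$ for $x<x'$ and $y<y'$. Hence $P_t(x,\cdot)\succeq P_t(0,\cdot)$ and, by the Cauchy--Binet formula, $P_t$ preserves $\succeq$.

We first note that
\begin{equation}\label{lr}
\xi\succeq P_t(0,\cdot)\quad\Longrightarrow\quad\xi(n)-\rho^n\xi(0)\ge P_t(0,n)-\rho^nP_t(0,0).
\end{equation}
Indeed, $\theta=\xi(0)/P_t(0,0)$ is at most $1$ and $\xi(n)\ge\theta P_t(0,n)$. So the left hand side is at least $\theta$ times the right hand side. The latter is nonpositive, since $P_t(0,n)=\rho^nP_t(n,0)\le\rho^nP_t(0,0)$.

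Suppose that $m<t$, and let $s=t-m$. Consider a first-come first-served queue, initially empty, with fixed potential departure times. If $j+1$ customers are present at time $s$, deleting the arrival of any one of them leaves exactly $j$ customers at time $s$. Mecke's formula for the arrival process then gives $(j+1)P_s(0,j+1)\le\rho sP_s(0,j)$. This means that the Poisson law $\xi$ with mean $\rho s$ satisfies $\xi\succeq P_s(0,\cdot)$. By~\eqref{images}, $\Pi_\cdot(t,m)=\xi P_m\succeq P_t(0,\cdot)$, and~\eqref{lr} yields $K_n(t,m)\ge0$.

Suppose that $m\ge t$, and let $v(x)=\sum_j(\chi_n-\rho^n\chi_0)(x+j)k_{t,t}(j)$. By~\eqref{images} and~\eqref{lr}, $v(x)\ge v(0)$ for $x\ge0$. As $v$ satisfies~\eqref{skew}, we have for $x\ge0$
$$
v(-x-1)-v(0)=\sum_{i=1}^x\rho^i\nabla v(i)=\rho^x(v(x)-v(0))+\delta\sum_{i=0}^{x-1}\rho^i(v(i)-v(0))\ge0.
$$
Therefore $K_n(t,m)=\E v(-N_-(m-t))-v(0)\ge0$.
\end{proof}

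From now on, we set
$$
T=\ell_*^2,\qquad\beta(t)=\min_{\ell\in\Lambda}\left(\ell+\frac{|t|}{\ell}\right).
$$
The function $\beta$ is subadditive and $1$-Lipschitz, and $\beta(t)\ge\sqrt{1+|t|}$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lemvar}
If $|m-t|\le\beta(t)/8$, or if $t\le T$, then $|K(t,m)|_V\le C\bar K(t,m)$.
\end{lemma}

\section{Representation of the error and stochastic domination}\label{secdom}

Let $\nu=\mu p_0$ be the rate at which service is lost, and define the positive measure
$$
\Sigma(dt,dm)=\E\big(\nu(-t)\ind_{\{M(t)\in dm\}}\big)\,dt
$$
on $\R_+^2$. By~\eqref{balance}, its first marginal is $\delta\,dt$.

\begin{theorem}\label{thdom}
For every $\rho\in(0,1)$, every environment and every $n\in\N$,
\begin{equation}\label{repr}
\P(L\ge n)-\rho^n=\int K_n\,d\Sigma\ \ge\ 0 .
\end{equation}
Consequently $\delta\Delta=\int\bar K\,d\Sigma$ and $0\le\cD\le\delta\Delta$.
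\end{theorem}

\begin{proof}
Since $G_j=1$ for $j\le0$, Equation~\eqref{forward} can be written on the whole of $\Z$ as
$$
\dot G_j=\rho(G_{j-1}-G_j)+\mu(G_{j+1}-G_j)+\nu\ind_{\{j=0\}} .
$$
This is the forward equation of a free random walk with a source at the origin. For $s>0$, let $Y_s=L(-s)+N_+(\rho s)-N_-(M(s))$, the three terms being independent given the environment. Variation of constants gives
$$
G_j(0)=\P_\mu(Y_s\ge j)+\int_0^s\nu(-t)k_{t,M(t)}(j)\,dt .
$$
As $s\to\infty$, $Y_s\to-\infty$ in probability. Taking expectations, we obtain for all $j\in\Z$
\begin{equation}\label{benes}
\P(L\ge j)=\int k_{t,m}(j)\,d\Sigma,\qquad\P(Y_s\ge j)=\int_{t>s}k_{t,m}(j)\,d\Sigma .
\end{equation}
For $\mu\equiv1$, the first formula reads $\P(L_0\ge j)=\delta\int_0^\infty k_{t,t}(j)dt=\int k_{t,t}(j)d\Sigma$. The sequence $\P(L\ge j)-\P(L_0\ge j)$ vanishes for $j\le0$, so its image by $\cT$ is $(d_n)$. Each $(\cT\gamma)_n$ involves finitely many terms, whence $d_n=\int K_nd\Sigma$. Lemma~\ref{lempos} gives the sign, and the last assertions follow by summation.
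\end{proof}

\section{Perturbation analysis}\label{secpert}

We now come to the main result.

\begin{theorem}\label{thmain}
For every $\rho_0\in(0,1)$ there are constants $c,C>0$ such that, for every $\rho\in[\rho_0,1)$ and every nonnegative stationary ergodic environment with mean $1$,
$$
c\,\cE(S)\le\E\rho^{L_0}-\E\rho^L\le\dtv(L,L_0)\le C\,\cE(S),
$$
where $\cE$ is defined by Equation~\eqref{defE}.
\end{theorem}

Note that $\cE(\theta S)$ makes sense for any $\theta>0$ and is nondecreasing in $\theta$. The proof has four steps.
\begin{enumerate}
\item We recover $S$ from the conditional law of the queue and obtain $\cE(64S)\le C\cD$.
\item We bound $\Delta$ for environments whose increments are controlled by $\beta$.
\item We compare an arbitrary environment with one of these and obtain $\dtv(L,L_0)\le C\cE(8S)$.
\item We remove the factor $8$ by a scaling argument.
\end{enumerate}

\subsection{Lower bound}

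Fix $\ell\in\Lambda$, and let $\zeta=1-\rho^{2\ell}$ and
$$
x_j=(1-G_j)/\zeta,\qquad y_j=x_{j+1}-x_j=p_j/\zeta,\qquad j\ge0.
$$
In this subsection, a bar denotes the value of a quantity when $p=\pi$. Since $\rho^\ell\ge\rho^{1/\delta}\ge c$, we have
$$
\zeta\asymp\delta\ell,\qquad\bar y_j\le C/\ell,\qquad\bar x_{2\ell}=1,\qquad\bar x_{3\ell}\ge1+c.
$$
Moreover $1/4\le\bar x_j\le1-c$ and $\bar y_j\ge c/\ell$ for $\ell/2\le j\le\ell$. Let $w(x)=30x^2(1-x)^2\ind_{[0,1]}(x)$, which has integral $1$. Define the stationary processes
$$
F_\ell=\sum_{j\ge1}\int_{x_j}^\infty w,\quad A_\ell=\frac1{\delta\ell}\sum_{j<3\ell}|e_j|,\quad B_\ell=\frac1{\delta^2\ell}\sum_{j\ge0}e_j^2\min\Big(x_{j+1},\frac1{x_{j+1}}\Big),
$$
and $U_\ell=(1+\mu)(A_\ell^2+B_\ell)$. The variable $F_\ell$ is a smoothed quantile of the conditional law of $L$. It satisfies $F_\ell\ge0$ and $\bar F_\ell\le2\ell$.

\begin{lemma}\label{lemquant}
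The following properties hold.
\begin{enumerate}
\item[(i)] $\sum_{\ell\in\Lambda}\delta\ell\,\E U_\ell\le C\cD$.
\item[(ii)] There is $c_0>0$, depending only on $\rho_0$, such that $|F_\ell-\bar F_\ell|\le C\ell A_\ell$ when $A_\ell\le c_0$.
\item[(iii)] There is a number $\kappa_\ell\ge c$ such that, for all $t\in\R$ and $0<\eta\le1$,
$$
|\kappa_\ell S(t)+F_\ell(t)-F_\ell(0)|\le\frac C\ell\left(\eta\big(|t|+|S(t)|\big)+\frac1\eta\Big|\int_0^tU_\ell\Big|\right).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Cauchy--Schwarz inequality, $(\sum_{j<3\ell}|e_j|)^2\le C\sqrt\ell\sum_{j<3\ell}\sqrt{j+1}\,e_j^2$. Hence $\sum_\ell\delta\ell A_\ell^2\le C\delta^{-1}\sum_je_j^2$. The same bound holds for $\sum_\ell\delta\ell B_\ell$, because $x_{j+1}\asymp(1-G_{j+1})/(\delta\ell)$ and $\ell$ runs over powers of $2$. It remains to apply Proposition~\ref{propenergy}.

(ii) We drop the index $\ell$. For $j\le3\ell$, we have $|x_j-\bar x_j|\le CA$. Choose $c_0$ so that $A\le c_0$ implies $x_{3\ell}\ge1$. Only the indices $j<3\ell$ then contribute to $F$ and $\bar F$, and the bound follows.

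(iii) By~\eqref{forward} and $w(0)=0$, we have $\dot F=\rho R^+-\mu R^-$, where
$$
R^+=\sum_{j\ge0}w(x_{j+1})y_j,\qquad R^-=\sum_{j\ge0}w(x_j)y_j.
$$
Since $\rho\bar y_{j-1}=\bar y_j$, we have $\rho\bar R^+=\bar R^-$. Call this number $\kappa$. The indices $\ell/2\le j\le\ell$ show that $\kappa\ge c$. We claim that
\begin{equation}\label{riemann}
|R^\pm-\bar R^\pm|\le C(A+B)/\ell .
\end{equation}
As $x_0=0$ and $\lim x_j>1$, the $R^\pm$ are Riemann sums for $\int w=1$. By Taylor's formula, $R^\pm=1\pm\sum_jy_j^2\omega_j^\pm$ with
$$
\omega_j^+=\int_0^1s\,w'(x_j+sy_j)\,ds,\qquad\omega_j^-=\int_0^1(1-s)\,w'(x_j+sy_j)\,ds.
$$
Let $\omega_j$ be either of these. It is a bounded Lipschitz function of $(x_j,x_{j+1})$, it vanishes if $x_j\ge1$, and $\sum_jy_j|\omega_j|\le\int|w'|$. We also have $|\omega_j|\le C\min(x_{j+1},1/x_{j+1})$. For $x_{j+1}\le2$, this comes from $|w'(x)|\le Cx$. For $x_{j+1}>2$ and $x_j<1$, it comes from $y_j\ge x_{j+1}/2$. Consequently
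$$
\sum_j(y_j-\bar y_j)^2|\omega_j|\le CB/\ell.
$$
If $A\le c_0$, only the indices $j<3\ell$ contribute, and
$$
|R^\pm-\bar R^\pm|\le\sum_{j<3\ell}\Big((y_j-\bar y_j)^2|\omega_j|+2\bar y_j|y_j-\bar y_j||\omega_j|+\bar y_j^2|\omega_j-\bar\omega_j|\Big)\le\frac{C(A+B)}\ell .
$$
If $A>c_0$, the inequality $y_j^2\le2\bar y_jy_j+4(y_j-\bar y_j)^2$ gives $|R^\pm-1|\le C(1+B)/\ell$ and $|\bar R^\pm-1|\le C/\ell$. This proves~\eqref{riemann} in both cases. Therefore
$$
|\dot F+\kappa(\mu-1)|\le\frac C\ell(1+\mu)(A+B)\le\frac C\ell\left(\eta(1+\mu)+\frac U\eta\right),
$$
and (iii) follows by integration.
\end{proof}

\begin{proposition}\label{proplower}
We have $\cE(64S)\le C\cD$.
\end{proposition}

\begin{proof}
Let $0\le t\le\ell^2$ and $J=\ell^{-2}\int_0^{\ell^2}U_\ell$. Suppose that $U_\ell(0)+U_\ell(t)+J$ is smaller than a suitable constant. Then (ii), and (iii) with $\eta=\sqrt J$ (or $\eta\downarrow0$ if $J=0$), give
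$$
S(t)^2\le C\ell^2\big(U_\ell(0)+U_\ell(t)+J\big).
$$
In all cases, therefore, $\min(1,S(t)^2/\ell^2)\le C(U_\ell(0)+U_\ell(t)+J)$. Hence $a_\ell(64S)\le C\,\E U_\ell$.

We turn to $b_\ell$. For $k\in\Lambda$ and a small $\eta>0$, let $\Omega_k$ be the event that $U_k(0)\le\eta^2$ and $|\int_0^tU_k|\le\eta^2|t|$ for all $t$. By the maximal inequality, $\P(\Omega_k^c)\le3\,\E U_k/\eta^2$. On $\Omega_k$, (iii) gives
\begin{equation}\label{good}
S(t)\le C\big(F_k(0)-F_k(t)\big)^++C\eta|t|/k,\qquad t\in\R.
\end{equation}
We have $F_k(t)\ge0$ and, by (ii), $F_k(0)\le Ck$. So there is a power of two $n_0$, depending only on $\rho_0$, such that $64S(t)\le n_0(k+\eta|t|/k)$ on $\Omega_k$. Take $\eta\le1/(2n_0^2)$.

If $\ell\ge n_0$, choose $k=\ell/n_0$. Then $64S(t)\le\ell+|t|/\ell$ for all $t$ on $\Omega_k$.

If $\ell<n_0$, choose $k=1$ and work on $\Omega_1$. For $|t|\ge2n_0^2$, we have $64S(t)\le|t|/n_0\le|t|/\ell$. For $|t|<2n_0^2$, there is $t'\in[t,t+1/128]$ with $U_1(t')\le C\eta^2$. Then (ii) and~\eqref{good} give $S(t')\le C\eta$. Since $\mu\ge0$, we have $S(t)\le S(t')+1/128$. Thus $64S(t)\le1$ if $\eta$ is a small enough constant.

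In both cases, $b_\ell(64S)\le C\,\E U_k$ with $k=\max(1,\ell/n_0)$. Summing over $\ell$ and using (i) completes the proof.
\end{proof}

\subsection{Regular environments}

An environment is called \emph{regular} if, almost surely, $|S(t)-S(s)|\le\beta(t-s)/8$ for all $s,t$. In that case $|S(t)|\le\ell_*+\delta|t|/4$, so that
\begin{equation}\label{Wbar}
W\le\overline W\stackrel{\text{def.}}{=}\ell_*+\sup_{t\ge0}\big(Z(t)+\delta t/4\big),\qquad\E\overline W\le3/\delta.
\end{equation}
In particular $\Delta<\infty$. For any environment, set $\cV(S)=\sum_{\ell\in\Lambda}\delta\ell\,a_\ell(S)$.

\begin{proposition}\label{propreg}
For a regular environment, $\delta\Delta\le C\cV(S)$.
\end{proposition}

\begin{proof}
\emph{Smoothing.} For $0\le t\le\ell^2$ we have $|S(t)|\le\ell/4$, so the minimum in the definition of $a_\ell$ plays no role. Let $\|\cdot\|_2$ be the norm of $L^2(\P)$. Average the inequality $\|S(t)\|_2\le\|S(v)\|_2+\|S(|t-v|)\|_2$ over $v\in[0,\ell^2]$, and then use subadditivity. This gives
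\begin{equation}\label{L2}
\|S(t)\|_2\le3\ell\sqrt{a_\ell}\,(1+|t|/\ell^2),\qquad t\in\R.
\end{equation}
The stationary process $H_\ell(s)=\int_0^\infty e^{-v}(S(s)-S(s-v\ell^2))\,dv$ therefore satisfies
$$
\dot H_\ell=\mu-1-H_\ell/\ell^2,\qquad|H_\ell|\le\ell/4,\qquad\E H_\ell=0,\qquad\|H_\ell\|_2\le6\ell\sqrt{a_\ell}.
$$
For a continuous function $g$, Lemma~\ref{lemzero} applied to a primitive of $g$ yields
\begin{equation}\label{weight}
\E(\mu g(H_\ell))=\E\big((1+H_\ell/\ell^2)g(H_\ell)\big).
\end{equation}

\emph{Test functions.} Fix a smooth function $\vartheta:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $x\mapsto x$ is the sum of
$$
f_1(x)=x\vartheta(x),\qquad f_\ell(x)=x\big(\vartheta(x/\ell)-\vartheta(2x/\ell)\big)\quad(\ell\in\Lambda,\ \ell\ge2),
$$
and $f_\infty(x)=x(1-\vartheta(x/\ell_*))$. Let $f$ be one of these pieces and $\ell$ its scale, the scale of $f_\infty$ being $\ell_*$. Then $|f(x)|\le|x|$ and $|f^{(i)}|\le C\ell^{1-i}$ for $i=1,2,3$. Put $H=H_\ell$ and $\Gamma(j,h)=\int_0^hf(j+y)dy$. Lemma~\ref{lemzero}, applied to $\sum_jp_j\Gamma(j,H)$, gives
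\begin{equation}\label{test}
\E((1-\mu)f(L))=\E\big(\Xi_0(L,H)+\mu\,\Xi_1(L,H)\big),
\end{equation}
where
\begin{align*}
\Xi_0(j,h)&=\rho\big(\Gamma(j+1,h)-\Gamma(j,h)\big)-f(j+h)+f(j)-hf(j+h)/\ell^2,\\
\Xi_1(j,h)&=\ind_{\{j>0\}}\big(\Gamma(j-1,h)-\Gamma(j,h)\big)+f(j+h)-f(j).
\end{align*}
Let $|h|\le\ell/4$. For $f=f_\ell$, these functions vanish unless $j$ belongs to the set $\mathcal J=\{j\ge0:\ell/4\le j+1\le5\ell\}$. For $f=f_\infty$ and $j\ge5\ell_*$, we have $\Xi_1=0$ and $\Xi_0=\Xi_*$, where
$$
\Xi_*(j,h)=-\delta h-h(j+h)/\ell_*^2.
$$
For this piece, we replace $\Xi_0$ with $\Xi_0-\Xi_*$, take $\mathcal J=\{0\le j<5\ell_*\}$, and treat $\Xi_*$ separately. Taylor's formula and $\delta\le1/\ell$ then show that, for every piece and $i=0,1$,
$$
\Xi_i(j,0)=0,\qquad|\partial_h\Xi_i|\le C\ell^{-1}\ind_{\mathcal J}(j),\qquad|\partial_h^2\Xi_i|\le C\ell^{-2}\ind_{\mathcal J}(j).
$$
Here we have used that $\Xi_1(0,h)=0$ unless $f=f_1$.

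\emph{Estimates.} In the right hand side of~\eqref{test}, split the conditional law of $L$ as $p=\pi+e$. By~\eqref{weight}, the contribution of $\pi$ is $\E\Theta(H)$, where
$$
\Theta(h)=\sum_j\pi_j\big(\Xi_0(j,h)+(1+h/\ell^2)\Xi_1(j,h)\big).
$$
We have $\Theta(0)=0$ and $|\Theta''|\le C\delta/\ell$. Since $\E H=0$, this contribution is at most $C\delta\ell a_\ell$. The contribution of $e$ is at most
$$
C\,\E\Big((1+\mu)\ell^{-1/2}|H|\Big(\sum_{j\in\mathcal J}e_j^2\Big)^{1/2}\Big).
$$
The sets $\mathcal J$ have bounded overlap, and $\E(\mu H^2)\le2\,\E H^2$ by~\eqref{weight}. By the Cauchy--Schwarz inequality and Proposition~\ref{propenergy}, the sum of these terms over all pieces is at most $C(\cV/\delta)^{1/2}(\delta\cD)^{1/2}$.

Finally, let $H=H_{\ell_*}$. By~\eqref{workload}, \eqref{L2} and $\E\tau\le4\ell_*^2$,
$$
\E\,\Xi_*(L,H)\le-\frac{\E(HW)}{\ell_*^2}\le\frac{\|H\|_2\,\|\E_\mu S(-\tau)\|_2}{\ell_*^2}+\frac{\Delta}{4\ell_*}\le Ca_{\ell_*}+\frac{\delta\Delta}2 .
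$$
Summing~\eqref{test} over the pieces and using~\eqref{meanid}, we obtain
$$
\delta\Delta\le C\cV+C\sqrt{\cV\cD}+\delta\Delta/2.
$$
The result follows, since $\cD\le\delta\Delta<\infty$.
\end{proof}

\subsection{Comparison with a regular environment}

Let the environment be arbitrary. Since $S(t)/t\to0$, the stationary process
$$
Q(s)=\sup_{t\in\R}\big(S(s+t)-S(s)-\beta(t)/8\big)^+
$$
is finite. Set $S'(s)=S(s)+Q(s)-Q(0)$ and $q=\E\min(1,\delta Q)$. In this subsection, a prime refers to the environment associated with $S'$.

\begin{lemma}\label{lemshape}
The process $\mu'=1+dS'/ds$ is a regular environment, and
\begin{equation}\label{shape}
q+\delta\Delta'\le C\cE(8S).
\end{equation}
Moreover, $L$ and $L'$ can be coupled so that $\E\min(1,\delta\,\E_\mu|L-L'|)\le C\cE(8S)$.
\end{lemma}

\begin{proof}
We have $S(s)+Q(s)=\max(S(s),\sup_t(S(t)-\beta(t-s)/8))$. This function is locally absolutely continuous and, as $\beta$ is subadditive, its increments are bounded by $\beta/8$. The function $s+S(s)+Q(s)$ is a supremum of nondecreasing functions of $s$, so $\mu'\ge0$. Lemma~\ref{lemzero} applied to $Q$ gives $\E\mu'=1$.

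Suppose that $Q>0$. There are $t\in\R$ and $k\in\Lambda$ with $8S(t)>Q+k+|t|/k$. Let $\ell$ be the largest element of $\Lambda$ not exceeding $\max(k,Q)$. Then $8S(t)>\ell+|t|/\ell$ and $\min(1,\delta Q)\le2\delta\ell$. Hence $q\le2\sum_\ell\delta\ell\,b_\ell(8S)$. Next, $\sum_\ell\delta\ell\min(1,Q^2/\ell^2)\le C\min(1,\delta Q)$, so that $\cV(S')\le C(\cV(S)+q)$. Proposition~\ref{propreg} now gives~\eqref{shape}.

For the coupling, note that $M(t)+Q=M'(t)+Q(-t)\ge M'(t)$. In~\eqref{loynes}, construct $L'$ with $N_-$, and $L$ with the Poisson process $N_-(Q+\cdot)-N_-(Q)$. Then $L-N_-(Q)\le L'$, whence
$$
\E_\mu|L-L'|\le2Q+\E_\mu(L'-L)=2Q+\E_\mu(W'-W).
$$
By~\eqref{workload}, $W'-W\le D'+Q(-\tau)$, and by~\eqref{Wbar}, $W'-W\le\overline W$. The pair $(\overline W,\tau)$ is independent of the environment. By stationarity and Jensen's inequality,
$$
\E\min(\overline W,Q(-\tau))\le\E\min(3/\delta,Q)\le3q/\delta .
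$$
Thus $\E\min(1,\delta\,\E_\mu|L-L'|)\le5q+\delta\Delta'$.
\end{proof}

\begin{proposition}\label{propupper}
We have $\dtv(L,L_0)\le C\cE(8S)$.
\end{proposition}

\begin{proof}
Let $Y=Y_T$ be as in~\eqref{benes}, and let $\gamma_j=\P(Y\ge j)-\P(Y'\ge j)$. The measures $\Sigma$ and $\Sigma'$ have the same first marginal, so~\eqref{repr} and~\eqref{benes} give
$$
d_n=\int_{t\le T}K_n\,d\Sigma+\int_{t>T}K_n\,d\Sigma'+(\cT\gamma)_n .
$$
The measure $\Sigma'$ is carried by $\{|m-t|\le\beta(t)/8\}$, and $\int\bar Kd\Sigma'=\delta\Delta'$. By Lemma~\ref{lemvar} and~\eqref{Tbound},
\begin{equation}\label{three}
2\dtv(L,L_0)=|d|_V\le C\int_{t\le T}\bar K\,d\Sigma+C\delta\Delta'+8\dtv(Y,Y').
\end{equation}

Couple $L(-T)$ and $L'(-T)$ as in Lemma~\ref{lemshape}, and use the same additional Poisson processes for $Y$ and $Y'$. Let
$$
R=\E_\mu|L(-T)-L'(-T)|+Q(0)+Q(-T).
$$
Then $\E_\mu|Y-Y'|\le R$ and $\E\min(1,\delta R)\le C\cE(8S)$. Both $Y$ and $Y'$ contain the independent summand $N_+(\rho T)$. Shifting this variable by $i$ changes its law by at most $C|i|/\sqrt{\rho T}\le C\delta|i|$ in total variation. Hence
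$$
\dtv(Y,Y')\le\E\min(1,C\delta R)\le C\cE(8S).
$$

It remains to bound the integral in~\eqref{three}. For $j\le0$, \eqref{benes} gives $\int_{t\le T}k_{t,m}(j)d\Sigma=\P(Y<j)$, and likewise for $\Sigma'$. By the definition of $\bar K$,
$$
\int_{t\le T}\bar K\,d\Sigma-\int_{t\le T}\bar K\,d\Sigma'=\sum_j\chi_0(j)\gamma_j=\gamma_0+\gamma_{-1}+\delta\,\E\big((Y'+2)^--(Y+2)^-\big).
$$
The variable in the last expectation is at most $\min(|Y-Y'|,(Y')^-)$. Since $\mu'$ is regular, $|M'(T)-T|\le\ell_*$, and so
$$
\E_\mu(Y')^-\le\E_\mu|N_+(\rho T)-N_-(M'(T))|\le C/\delta.
$$
We conclude that
$$
\int_{t\le T}\bar K\,d\Sigma\le\delta\Delta'+2\dtv(Y,Y')+\E\min(C,\delta R)\le C\cE(8S).\qedhere
$$
\end{proof}

\subsection{Proof of Theorem~\ref{thmain}}

The first inequality follows from Proposition~\ref{proplower}, and the second one is immediate. For the third one, observe that $1+(\mu-1)/8$ is an environment, with centered cumulative service $S/8$. Let $\widetilde L$ be the corresponding number of customers. Propositions~\ref{proplower} and~\ref{propupper}, applied to this environment, give
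$$
\cE(8S)=\cE(64\cdot S/8)\le C\dtv(\widetilde L,L_0)\le C\cE(S).
$$
Proposition~\ref{propupper}, applied to $\mu$, completes the proof.\qed

\subsection{Consequences}

We first derive a bound which involves only the marginal law of the service rate.

\begin{corollary}\label{corfirst}
Let $h(x)=\min(x^2,|x|)$. For $\rho\in[\rho_0,1)$ and every environment,
\begin{equation}\label{marginal}
\dtv(L,L_0)\le C\,\E h\big((\mu(0)-1)/\delta\big).
\end{equation}
In particular, consider the arrival rate $\lambda$ and the service rate $\mu_0\phi_\eps(X(t))$, with $\phi_\eps$ as in~\eqref{phi}. Assume that $0<\lambda<\mu_0$, $0<a\le1$, $0<b\le\infty$, and that $(X(t))$ is stationary, ergodic and integrable. Let $\rho_\eps=\lambda/(\mu_0(1-\eps\E X(0)))$. Then, as $\eps\to0$,
$$
\sum_{n\ge0}\big|\P(L=n)-(1-\rho_\eps)\rho_\eps^n\big|=o(\eps),
$$
and this sum is $O(\eps^2)$ if $\E X(0)^2<\infty$.
\end{corollary}

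\begin{proof}
Let $\xi=|\mu-1|$. The convex function equal to $x^2$ on $[0,1]$ and to $2x-1$ beyond lies between $\min(1,x^2)$ and $2h(x)$. Jensen's inequality thus gives $a_\ell\le2\,\E h(\ell\xi)$. The maximal inequality for $\xi\ind_{\{\ell\xi>1/2\}}$ gives $b_\ell\le8\,\E h(\ell\xi)$. As $\ell\le1/\delta$, \eqref{marginal} follows from Theorem~\ref{thmain}.

For the second assertion, $|\phi_\eps(X)-\E\phi_\eps(X)|\le\eps(|X|+\E|X|)$. By dominated convergence, the bound~\eqref{marginal} and the difference $\E\phi_\eps(X)-1+\eps\E X$ are $o(\eps)$. Both are $O(\eps^2)$ if $X$ is square integrable. Finally, the geometric law is locally Lipschitz in its parameter for $\dtv$.
\end{proof}

Expanding $(1-\rho_\eps)/(1-\rho_\eps u)$ in $\eps$ gives Theorem~1 of~\cite{FGR}, with no smallness condition on $a$ and $b$. For positively correlated environments with controlled fourth moments, $\cE$ reduces to a single variance.

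\begin{corollary}\label{corvar}
Let $\rho\in[\rho_0,1)$ and $V(t)=\E S(t)^2$. Assume that $(\mu(t))$ is square integrable with nonnegative covariance, and that $\E S(t)^4\le\Upsilon V(t)^2$ for all $t$. Then, with constants depending only on $\rho_0$ and $\Upsilon$,
$$
\dtv(L,L_0)\asymp\min\big(1,\delta^2V(\delta^{-2})\big).
$$
\end{corollary}

\begin{proof}
The function $V(t)/t$ is nondecreasing on $(0,\infty)$. Hence $a_\ell\le V(\ell^2)/\ell^2$ and, for $s,t\in[0,\ell^2]$,
$$
\E(S(t)-S(s))^4\le\Upsilon V(\ell^2)^2|t-s|^2/\ell^4.
$$
By dyadic chaining, the variables $O_i=\max_{0\le t\le\ell^2}|S(i\ell^2+t)-S(i\ell^2)|$ satisfy $\E O_i^2\le CV(\ell^2)$. If $S(t)>\ell+t/\ell$ for some $t>0$, then $\sum_{i=0}^{n-1}O_i^2>n\ell^2$ for $n=\lceil t/\ell^2\rceil$. Negative times are handled in the same way, and the maximal inequality gives $b_\ell\le CV(\ell^2)/\ell^2$. This proves the upper bound.

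For $T/2\le t\le T$, we have $\delta^{-2}\le8t$ and thus $V(\delta^{-2})\le64V(t)$. The Paley--Zygmund inequality then gives $a_{\ell_*}\ge c\min(1,\delta^2V(\delta^{-2}))$.
\end{proof}

We finally return to the model of~\cite{FGR}. Let $(X(t))$ be the stationary solution of $dX(t)=-\alpha(X(t)-m)dt+\sigma dB(t)$, where $B$ is a standard Brownian motion, $\alpha,\sigma>0$ and $m\ge0$. Its standard deviation is $\varsigma=\sigma/\sqrt{2\alpha}$.

\begin{corollary}\label{corOU}
Let the arrival rate be $\lambda$ and the service rate be $\mu_0\phi_\eps(X(t))$, with $0<a\le1$, $0<b\le\infty$ and $0<\eps\le a/(m+\varsigma)$. Let $\bar\mu=\mu_0\E\phi_\eps(X(0))$, and assume that $\rho=\lambda/\bar\mu\in[\rho_0,1)$. Then, with constants depending only on $\rho_0$,
$$
\dtv(L,L_0)\asymp\min\left(1,\frac{(\eps\mu_0\varsigma)^2}{(\bar\mu-\lambda)^2+\alpha\bar\mu}\right).
$$
\end{corollary}

\begin{proof}
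The Hermite expansion of $\phi_\eps$ shows that the covariance of $\phi_\eps(X(0))$ and $\phi_\eps(X(t))$ is $\sum_{k\ge1}c_k^2e^{-k\alpha|t|}$, with $\sum_kc_k^2\le\eps^2\varsigma^2$ and $|c_1|=\varsigma|\E\phi_\eps'(X(0))|$. We have $\phi_\eps'\le0$ everywhere and $\phi_\eps'=-\eps$ on $(m,m+\varsigma)$, so $|c_1|\ge\eps\varsigma/3$. The variance of $I(t)=\int_0^t\phi_\eps(X(s))ds$ therefore lies between $v(t)/9$ and $v(t)$, where
$$
v(t)=\eps^2\varsigma^2\int_0^t\!\!\int_0^te^{-\alpha|s-s'|}\,ds\,ds'\asymp\frac{\eps^2\varsigma^2t^2}{1+\alpha t}.
$$
The process $X-m$ is a Wiener integral with a nonnegative kernel. Hence $I(t)$ is a Lipschitz function of $B$ for the Cameron--Martin norm, with constant $\sqrt{v(t)}$. By Gaussian concentration, its fourth central moment is at most an absolute multiple of $v(t)^2$. Corollary~\ref{corvar} thus applies after the change of time unit. It gives the order $\min(1,\delta^2\mu_0^2v(1/(\bar\mu\delta^2)))$, which is the announced one.
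\end{proof}

Thus, for fixed $\alpha$, $\sigma$, $m$, $a$ and $\mu_0$, the error is exactly of order $\eps^2$ for small $\eps$, uniformly over the loads in $[\rho_0,1)$. This includes systems which are overloaded about half of the time.

\section{Concluding remarks}\label{conclusion}

Theorem~\ref{thmain} gives a necessary and sufficient condition for the RSR approximation. Along any sequence of systems whose loads are bounded away from $0$, the total variation error tends to $0$ if and only if $\cE(S)$ does.

The terms $b_\ell$ cannot be omitted, and no criterion based on the covariance alone exists. Take $\delta$ small and an environment of period $\ell_*^2$ with a uniform phase. In each period, let the rate be $2$ for a time $\ell_*$, then $0$ for a time $\ell_*$, and $1$ otherwise. Then $a_\ell\le4/\ell_*$ for all $\ell$, but $b_{\ell_*/4}\ge1/4-2/\ell_*$, so the error is of order $1$. The time reversed environment has the same covariance and the same $a_\ell$. For it, $b_\ell\le2/\ell_*$ for all $\ell$, and the error is $O(\delta)$.

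We have not tried to optimize the constants of Theorem~\ref{thmain}, and we do not claim that they are uniform as $\rho\to0$. Theorem~\ref{thdom} holds at every load. Both proofs rely on exponential service requirements.

\appendix

\section{Proof of Lemma~\ref{lemvar}}\label{app}

By continuity, we may assume $t,m>0$. Let $\psi_n=k_{t,m}(n)-\rho^nk_{t,m}(-n)$, so that $\psi_0=0$ and $\psi_1=(1-m/t)k_{t,m}(1)$. From $\partial_mk_{t,m}(j)=k_{t,m}(j+1)-k_{t,m}(j)$ we get $\partial_m\Pi_n=\psi_{n+1}-\psi_n$. With $\varphi_n=\psi_n/\psi_1$, it follows that
\begin{equation}\label{Kint}
\bar K(t,m)=\int|\psi_1|\,dm',\qquad K_n(t,m)=\int|\psi_1|\,(\rho^n+\varphi_n-\varphi_{n+1})\,dm'.
\end{equation}
Here the integrands are evaluated at $(t,m')$, and $m'$ runs over the interval between $m$ and $t$.

Let $z=\sqrt{\rho tm}$, and let $r_1\ge r_2$ be the numbers $\sqrt{\rho t/m}$ and $\sqrt{\rho m/t}$ in decreasing order. Note that $r_2<1$. In terms of modified Bessel functions, $k_{t,m}(j)=e^{-\rho t-m}(\rho t/m)^{j/2}I_j(2z)$. Hence $\varphi_n=h_nJ_n$, where
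$$
h_n=\sum_{i=0}^{n-1}r_1^ir_2^{n-1-i}\le nr_1^{n-1},\qquad J_n=\frac{I_n(2z)}{I_1(2z)}.
$$
Let $\nabla_+$ denote the forward difference in $n$.

\emph{The case $|m-t|\le\beta(t)/8$.} By~\eqref{Kint}, it is enough to prove that $\sum_{n\ge0}|\nabla_+^2\varphi_n|\le C$ throughout this region.

If $t\le1$, then $r_1z\le\max(t,m)\le2$. The power series of $I_n$ gives $J_n\le z^{n-1}/n!$ for $n\ge1$. Hence $0\le\varphi_n\le2^{n-1}/(n-1)!$, and the bound follows.

Let $t\ge1$ and $s=2/\sqrt t$. If $t\le T$, then $\beta(t)\le3\sqrt t$ and $r_1\le(1-3/(8\sqrt t))^{-1/2}\le e^{s/2}$. If $t\ge T$, then $|m-t|\le\delta t/2$ and $r_1\le1$. In both cases $z\asymp t$, and therefore $I_1(2z)\ge cse^{2z}$. By Cauchy's formula,
$$
I_n(2z)=\frac1{2\pi}\int_{-\pi}^\pi e^{2z\cosh(s+\mathrm i\theta)}e^{-n(s+\mathrm i\theta)}\,d\theta .
$$
The first exponential has modulus at most $Ce^{2z-ct\theta^2}$, and each difference in $n$ brings a factor of modulus at most $s+|\theta|$. Consequently
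\begin{equation}\label{Jbound}
|\nabla_+^iJ_n|\le Cs^ie^{-sn},\qquad i=0,1,2.
\end{equation}
On the other hand,
$$
\nabla_+h_n=r_2^n+(r_1-1)h_n,\qquad\nabla_+^2h_n=(r_2-1)r_2^n+(r_1-1)r_2^n+(r_1-1)^2h_n .
$$
If $r_1\le1$, then $h_n\le n$, $|\nabla_+h_n|\le2$ and $\sum_n|\nabla_+^2h_n|\le3$. If $r_1>1$, then $r_1-1\le s$ and $h_n\le ne^{sn/2}$. In either case,
$$
\sum_{n\ge0}e^{-sn}\big(s^2h_n+s|\nabla_+h_n|+|\nabla_+^2h_n|\big)\le C.
$$
Together with~\eqref{Jbound} and the discrete Leibniz formula, this proves the claim.

\emph{The case $t\le T$ and $|m-t|>\beta(t)/8$.} The Poisson law with mean $\rho t$ is unimodal, with maximum at most $C(1+t)^{-1/2}$. Convolution does not increase $|\cdot|_V$, so~\eqref{Tbound} gives
$$
|K(t,m)|_V\le C(1+t)^{-1/2}.
$$
For $|m'-t|\le\beta(t)/8$, we have $k_{t,m'}(1)\ge ct(1+t)^{-3/2}$. This is clear for $t\le1$. For $1\le t\le T$, it follows from the above lower bound for $I_1$ and from $(\sqrt{m'}-\sqrt{\rho t})^2\le C$. Hence $|\psi_1(t,m')|\ge c|m'-t|(1+t)^{-3/2}$ on this range, and~\eqref{Kint} yields
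$$
\bar K(t,m)\ge c\beta(t)^2(1+t)^{-3/2}\ge c(1+t)^{-1/2}.
$$
The lemma is proved.\qed

\end{document}
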